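# Hidden Convexity and Level Sets of KT-Invex Problems of Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** KT-invexity of vector optimization problems with compact level sets is studied without kernels or multipliers. It is shown that a locally Lipschitz KT-invex problem satisfying a constraint qualification has a convex upper image. Moreover, a smooth change of variables which keeps the objective values turns its strict epigraph into the product of the strictly feasible set and the interior of the upper image. For a continuous unconstrained problem with $p$ objectives, three properties are proved to be equivalent: the upper image is convex and the nonempty strict level sets are contractible; with $p+1$ squared slack variables the problem is a uniform limit of smooth KT-invex problems; an exact penalty form with $p$ additional variables is convex in suitable coordinates, up to an arbitrarily small uniform error. A corresponding characterization is given for an arbitrary compact constraint set. Examples show that the additional variables cannot all be omitted.

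**Mathematics Subject Classifications:** 90C29; 26B25; 57N60

**Key words:** Hidden convexity, Invexity, Level set, Nonsmooth function, Vector optimization

## 1. Introduction

Let $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_m)$ be locally Lipschitz maps on $R^n$. We are concerned with the *Vector Optimization Problem* (VOP)

$$\min\ f(x)\quad\text{subject to}\quad x\in S:=\{x: g(x)\leqq 0\}.\tag{1.1}$$

For $p=1$ and differentiable data, Hanson [8] proved that invexity makes the Kuhn–Tucker condition sufficient for optimality, and Martin [10] showed that the weaker KT-invexity is equivalent to this sufficiency. Differentiable vector problems are treated in [15], and locally Lipschitz ones by Sach, Kim and Lee [20]. The last authors point out that the kernel $\eta$ in these definitions may be hard to find, and they ask for criteria which do not involve it. Their criteria [20, Theorems 4.2 and 4.3] use multipliers instead, and so do not tell what a KT-invex problem looks like.

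The word "invex" stands for "invariant convex": a convex problem stays invex under a smooth change of variables (Craven [4]). For one objective there are partial converses. Grüne, Sontag and Wirth [7] reduce a proper function with a single critical point to a radial one, under restrictions on the dimension. Boumal, Criscitiello and Rebjock [1] obtain a quadratic normal form for smooth Polyak–Łojasiewicz functions. Level sets of one invex function are studied in [18], and Thoma, Shen and He [22] prove that they are connected when the function increases at infinity. Zheng, Pai and Tang [23] certify global optimality in control problems by exhibiting a convexifying change of variables in a lifted epigraph.

We show that, for any number of objectives and compact level sets, the content of KT-invexity lies in two properties which involve no derivatives. The first is convexity of the upper image $f(S)+R^p_+$. The second is that the level sets have no more topology than the feasible set.

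Theorem 4.1 derives both properties from KT-invexity under a constraint qualification, and gives an exact normal form of the strict epigraph. In the unconstrained case this normal form is a convex set. The change of variables is $C^\infty$ although the data are only Lipschitz.

Our main result, Theorem 5.1, is a converse for continuous unconstrained problems. The two properties hold if and only if

$$\big(f_j(x)+z_0^2+z_j^2\big)_{j=1}^p$$

is a uniform limit of smooth KT-invex maps. They are also equivalent to convexity of an exact penalty form after a change of variables and an arbitrarily small perturbation. No other way of adding variables, in the sense of Definition 2.4, yields a larger class. Theorem 6.1 gives the corresponding result for an arbitrary compact constraint set.

Additional variables are essential here. A problem with two objectives may have a convex upper image and strict level sets diffeomorphic to $R^n$, and still be far from all KT-pseudoinvex problems. A smooth KT-invex problem in two variables may need at least $\log_3p$ variables to become convex. All results are structural: the constructions use the optimal values of scalarized problems and are not algorithms.

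Section 2 contains the definitions and three known theorems of topology. Section 3 constructs the diffeomorphisms needed later. Sections 4, 5 and 6 deal with inequality constraints, with no constraints and with an arbitrary compact constraint set, respectively.

## 2. Preliminaries

Inequalities $\leqq$ and $<$ between vectors are understood componentwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm of $R^p$, $d_S$ for the distance from $S$, and $t_+=\max(t,0)$. Let $e=(1,\dots,1)\in R^p$, let $H=e^\perp$, and let $\pi$ be the orthogonal projection onto $H$. "Smooth" means $C^\infty$, and all diffeomorphisms are smooth. A vector-valued map is convex if its components are.

For a nonempty closed set $S$ and a continuous map $f$, the *level sets*, the *strict level sets* and the *upper image* are

$$S(y)=\{x\in S:f(x)\leqq y\},\qquad L(y)=\{x\in S:f(x)<y\},\qquad A=f(S)+R^p_+ .$$

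The interior of $A$ is denoted by $A^\circ$.

DEFINITION 2.1. The problem of minimizing $f$ on $S$ is *coercive* if all sets $S(y)$ are compact.

For a coercive problem we use the scalarization of [17],

$$\psi(x,y)=\max_j\,(f_j(x)-y_j),\qquad \varphi(y)=\min_{x\in S}\psi(x,y).$$

PROPOSITION 2.1. *The function $\varphi$ is finite, nonincreasing and Lipschitz, and $\varphi(y+te)=\varphi(y)-t$. Moreover*

$$A=\{\varphi\leqq0\},\qquad A^\circ=\{\varphi<0\}=\{y:L(y)\ne\emptyset\},$$

*and $A$ is convex if and only if $\varphi$ is convex.*

*Proof.* The minimum is attained because $\{x\in S:\psi(x,y)\leqq t\}=S(y+te)$ is compact. Monotonicity, the Lipschitz property and the translation formula are inherited from $\psi$, and the descriptions of $A$ and $A^\circ$ follow. The last assertion holds because the epigraph of $\varphi$ is $\{(y,t):y+te\in A\}$. □

We return to (VOP). Let $I(x)=\{i:g_i(x)=0\}$, and let $f_j^0$ and $\partial f_j$ be the directional derivative and the subdifferential of Clarke [3]. **Condition** (CQ) holds at $x\in S$ if $0\notin\operatorname{co}\bigcup_{i\in I(x)}\partial g_i(x)$. KT-invexity and KT-pseudoinvexity are understood as in [20].

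DEFINITION 2.2. (VOP) is *KT-invex* if for all $x_0,x\in S$ there is $\eta\in R^n$ with

$$f_j^0(x_0,\eta)\leqq f_j(x)-f_j(x_0)\quad(j=1,\dots,p),\qquad g_i^0(x_0,\eta)\leqq0\quad(i\in I(x_0)).$$

DEFINITION 2.3. (VOP) is *KT-pseudoinvex* if for all $x_0,x\in S$ with $f(x)<f(x_0)$ there is $\eta\in R^n$ with

$$f_j^0(x_0,\eta)<0\quad(j=1,\dots,p),\qquad g_i^0(x_0,\eta)\leqq0\quad(i\in I(x_0)).$$

It is *totally KT-pseudoinvex* if every nonempty subfamily of the objectives gives a KT-pseudoinvex problem.

KT-invexity implies total KT-pseudoinvexity. We allow $m=0$, and we call a map coercive, KT-invex, and so on, if its unconstrained minimization has this property. For smooth maps these properties are invariant under diffeomorphisms.

DEFINITION 2.4. Let $\varepsilon>0$. A continuous coercive map $G:R^n\times R^N\to R^p$ ($N\geqq0$) is an *$\varepsilon$-lift* of the problem of minimizing $f$ on $S$ if

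$$G(x,z)\geqq f(x)+\big(\varepsilon^{-1}d_S(x)-\varepsilon\big)e\quad\text{for all }(x,z),\tag{2.1}$$

and there is a continuous map $\zeta:S\to R^N$ with

$$G(x,\zeta(x))\leqq f(x)+\varepsilon e\quad\text{for all }x\in S.\tag{2.2}$$

Thus, if $(x,z)$ is weakly efficient for $G$, no $x'\in S$ satisfies $f(x')<f(x)-2\varepsilon e$.

All our approximations come from one model. Given $\delta>0$, let $\varphi_\delta$ be the convolution of $\varphi$ with a Gaussian density on $R^p$, chosen so that $|\varphi_\delta-\varphi|\leqq\delta$. For $d\geqq1$ put

$$Q(u,w)=w+\big(\varphi_\delta(w)+|u|^2\big)e,\qquad (u,w)\in R^d\times H.\tag{2.3}$$

PROPOSITION 2.2. *The map $Q$ is smooth, coercive and totally KT-pseudoinvex. It is convex if $A$ is convex.*

*Proof.* The function $\varphi_\delta$ inherits monotonicity and the translation formula from $\varphi$, and it is convex if $\varphi$ is. This gives the last assertion and the identity

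$$\varphi_\delta(Q(u,w))=-|u|^2.\tag{2.4}$$

Let $Q(u,w)\leqq y$. By (2.4), $|u|^2\leqq-\varphi_\delta(y)$ and $Q(u,w)+\delta e\in A$. So $Q(u,w)+\delta e\geqq f(x)$ for some $x$ in the compact set $S(y+\delta e)$. Hence $Q(u,w)$ and $w=\pi Q(u,w)$ are bounded in terms of $y$, which proves coercivity.

Suppose now that $Q_j(u',w')<Q_j(u,w)$ for all $j$ in a nonempty set $J$. If $u\ne0$, then $(-u,0)$ is a descent direction for all components. Let $u=0$ and put $\nu=-\nabla\varphi_\delta$, so that $\nu\geqq0$ and $\sum_j\nu_j=1$. Each $\nu_j$ is the Gaussian convolution of a nonnegative function, and is therefore positive everywhere or zero everywhere.

If $\nu_j(w)=0$ for all $j\notin J$, then $\varphi_\delta$ depends only on the coordinates in $J$. This gives $\varphi_\delta(Q(u',w'))>\varphi_\delta(Q(0,w))=0$, contrary to (2.4). Hence $\sum_{j\in J}\nu_j(w)<1$. Let $e_J$ be the indicator vector of $J$. The map $y\mapsto y+\varphi_\delta(y)e$ is invariant under translation by $e$. So for $i\in J$ the derivative of $Q_i$ in the direction $(0,-\pi e_J)$ is $-1+\sum_{j\in J}\nu_j(w)<0$. □

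An open subset of $R^d$ diffeomorphic to $R^d$ is called a *cell*. A nonempty compact subset of a Euclidean space is *cell-like* if it can be contracted to a point inside each of its neighbourhoods. The slice of a set $V\subset R^d\times B$ over $b\in B$ is denoted by $V_b$. We shall use three known theorems.

**(T1)** *If $U\subset R^n$ is open and contractible, then $U\times R$ is diffeomorphic to $R^{n+1}$* (McMillan [11], Stallings [21], Luft [9]; see [1, Theorem 1.3] for the statement in all dimensions).

**(T2)** *A surjective smooth submersion whose fibres are all diffeomorphic to $R^d$ is a smooth fibre bundle* (Meigniez [13, Corollary 31]). In particular, let $B$ be an open convex subset of a Euclidean space, and let $V\subset R^d\times B$ be an open set whose slices are all cells. Then there is a diffeomorphism $R^d\times B\to V$ preserving the second coordinate. We call $V$ a *family of cells* and this diffeomorphism a *chart* of $V$.

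**(T3)** *If $X\subset R^k$ is cell-like and $k\geqq4$, then $X\times\{0\}$ has arbitrarily small neighbourhoods in $R^{k+1}$ which are cells.* This is the standard consequence of McMillan's cellularity criterion ([12]; see [6, Section 18]), combined with the uniqueness of the smooth structure of $R^{k+1}$ [21].

Theorems (T1) and (T2) were applied to optimization, for a different purpose, in [1].

## 3. Families of Cells

The arguments of this section adapt classical devices of differential topology: conjugation of flows, the disc theorem [16], and monotone unions of cells [2].

PROPOSITION 3.1. *Let $X$ be a smooth vector field on an open subset $M$ of a Euclidean space. Let $U'\subset U\subset M$ be open sets such that the closure of $U'$ in $M$ lies in $U$. Assume that, in forward time, every trajectory reaches $U'$ and no trajectory leaves $U$ or $U'$. Then there is a diffeomorphism $U\to M$ which moves each point along its trajectory.*

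*Proof.* Take smooth proper functions $\beta:M\to[0,\infty)$ and $\beta_1:U\to[0,\infty)$. Take also a smooth function $\tau:M\to[0,1]$ which is $0$ on $U'$ and $1$ near $M\setminus U$. Then $\beta'=\beta+\tau\beta_1$ is proper on $U$ and equals $\beta$ on $U'$. The fields

$$X/(1+(X\beta)^2)\ \text{ on }M,\qquad X/(1+(X\beta')^2)\ \text{ on }U$$

are complete, since $\beta$ and $\beta'$ change at a bounded rate along them. Their flows $a_t$ and $a'_t$ agree on $U'$ for $t\geqq0$.

For $x\in U$ the point $a_{-t}(a'_t(x))$ is the same for all $t$ with $a'_t(x)\in U'$, and locally one such $t$ can be used. This defines a smooth map $U\to M$. Its inverse is defined in the same way by $a'_{-t}\circ a_t$. □

COROLLARY 3.1. *Let $\alpha_1<\alpha_2$ be continuous functions on a contractible open set $D\subset R^n$. Then $U=\{(x,t):x\in D,\ \alpha_1(x)<t<\alpha_2(x)\}$ is a cell.*

*Proof.* Choose a smooth $\gamma$ with $\alpha_1<\gamma<\alpha_2$. Apply Proposition 3.1 with $M=D\times R$, $X=(\gamma(x)-t)\,\partial/\partial t$ and $U'=\{\alpha_1+\gamma<2t<\alpha_2+\gamma\}$, and use (T1). □

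A set $C\subset R^d\times H$ is called *proper* if $C\cap(R^d\times K)$ is compact for every compact $K\subset H$.

PROPOSITION 3.2. *Let $V^1\subset V^2\subset\cdots$ be families of cells in $R^d\times H$. Let $C^k\subset V^k$ be proper sets whose union is $R^d\times H$, and let $0<r_1<r_2<\cdots$ tend to infinity. Then there is a diffeomorphism $\Theta(u,w)=(\Theta_w(u),w)$ of $R^d\times H$ such that, for all $k$,*

$$C^k\subset\Theta(\{|u|<r_k\}),\qquad \Theta(\{|u|\leqq r_k\})\subset V^k.\tag{3.1}$$

*Proof.* We construct charts $\theta^k$ of $V^k$ such that $C^k\subset\theta^k(\{|u|<r_k\})$ and, for $k\geqq2$, $\theta^k=\theta^{k-1}$ on $\{|u|\leqq r_{k-1}\}$. Let $\theta$ be any chart of $V^k$. We correct it in two steps, the first of which is omitted when $k=1$.

*Step 1.* The maps $a_w=\theta_w^{-1}\circ\theta_w^{k-1}$ are embeddings of $R^d$ into itself. Put

$$a_{w,s}(u)=a_w(0)+\int_0^1Da_w(stu)\,u\,dt\qquad(0\leqq s\leqq1).$$

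For $s>0$ this equals $a_w(0)+s^{-1}(a_w(su)-a_w(0))$. Hence $a_{w,s}$ is a smooth family of embeddings joining the affine isomorphism $a_{w,0}$ to $a_w$.

Let $\tau$ be a smooth function with compact support which is $1$ for $|u|\leqq r_{k-1}$. Define a vector field on $R^d$, depending on $(w,s)$, to be $\tau(u)\,\partial_sa_{w,s}(u)$ at the point $a_{w,s}(u)$ and zero outside the image of $a_{w,s}$. It is smooth in all variables, and its support is compact, locally uniformly in $w$. Composing $a_{w,0}$ with the flow of this field from $s=0$ to $s=1$ gives a diffeomorphism $\alpha_w$ of $R^d$. It is smooth in $w$ and equals $a_w$ for $|u|\leqq r_{k-1}$. Replace $\theta_w$ by $\theta_w\circ\alpha_w$.

*Step 2.* The set $\theta^{-1}(C^k)$ is proper, so it lies in $\{|u|<\rho(w)\}$ for some smooth $\rho\geqq r_k$. Put $r_0=0$. Take a smooth nondecreasing function $\lambda$ which is $0$ near $[0,r_{k-1}]$ and $1$ on $[r_k,\infty)$. The chart

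$$\theta_w^k(u)=\theta_w\Big(\big[1+\lambda(|u|)(\rho(w)/r_k-1)\big]u\Big)$$

has both required properties.

Finally set $\Theta=\theta^k$ on $\{|u|\leqq r_k\}$. This is an injective local diffeomorphism satisfying (3.1). It is onto because the sets $C^k$ cover $R^d\times H$. □

COROLLARY 3.2. *Let $\chi:R^d\times H\to[0,\infty)$ be continuous. Assume that for every $c>0$ the set $\{\chi\leqq c\}$ is proper and $\{\chi<c\}$ is a family of cells. Then for every $\delta>0$ there is a diffeomorphism $\Theta$ of $R^d\times H$, preserving $w$, such that*

$$\big|\chi(\Theta(u,w))-|u|^2\big|\leqq2\delta\quad\text{for all }(u,w).$$

*Proof.* Take $C^k=\{\chi\leqq k\delta\}$, $V^k=\{\chi<(k+1)\delta\}$ and $r_k^2=k\delta$. If $(k-1)\delta\leqq|u|^2\leqq k\delta$, then (3.1) and $\chi\geqq 0$ give $(k-1)\delta\leqq\chi(\Theta(u,w))<(k+1)\delta$. □

The next result is needed only in Section 6.

PROPOSITION 3.3. *Let $C\subset R^d\times H$ be a proper set, each slice of which has arbitrarily small neighbourhoods that are cells. Then every open set $O\supset C$ contains a family of cells $V\supset C$.*

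*Proof.* Call $N\times D\subset O$ a *box* with base $D$ if $N$ is a cell, $D\subset H$ is open, and $C_w\subset N$ for all $w\in\operatorname{cl}D$. Since $C$ is proper, every cell $N\supset C_w$ with compact closure in $O_w$ forms a box with all sufficiently small open neighbourhoods of $w$.

We choose collections $\mathcal B_0,\dots,\mathcal B_{p-1}$ of boxes, the bases of each collection forming a locally finite cover of $H$, such that

$$N\times D\in\mathcal B_i,\quad N'\times D'\in\mathcal B_l,\quad l<i,\quad D\cap D'\neq\emptyset\quad\Rightarrow\quad N\subset N'.\tag{3.2}$$

Suppose that the collections with $l<i$ have been chosen, and fix $w\in H$. Only finitely many of their boxes $N'\times D'$ have $w\in\operatorname{cl}D'$, and each of these cells $N'$ contains $C_w$. Take a box whose cell lies in all these $N'$ and whose base contains $w$ and misses all other earlier bases. Letting $w$ vary and refining the bases to a locally finite cover, we get $\mathcal B_i$.

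Triangulate $H$ so finely that the star of each vertex lies in some base of each $\mathcal B_i$. Let $\mathcal E_i$ consist of the open stars, in the barycentric subdivision, of the barycentres of the $i$-dimensional simplices. The members of $\mathcal E_i$ are pairwise disjoint, and $\mathcal E_0,\dots,\mathcal E_{p-1}$ together cover $H$.

For $E\in\mathcal E_i$ let $N_E$ be the cell of a box of $\mathcal B_i$ whose base contains $E$, and put $V=\bigcup_EN_E\times E$. Then $V$ is open and $C\subset V\subset O$. Each slice of $V$ is a union of at most $p$ cells. These are nested by (3.2), so the slice is a cell. □

## 4. Vector Optimization Problem with Inequality Constraints

Let $\Omega=\{x:g(x)<0\}$, with $\Omega=R^n$ if $m=0$. The *strict epigraph* of (VOP) is

$$W=\{(x,y)\in\Omega\times R^p:f(x)<y\}.$$

THEOREM 4.1. *Let (VOP) be locally Lipschitz and coercive, and let (CQ) hold at every point of $S$.*

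(a) *If (VOP) is totally KT-pseudoinvex, then there is a diffeomorphism $W\to\Omega\times A^\circ$ which leaves $y$ unchanged. In particular, $L(y)\cap\Omega$ is diffeomorphic to $\Omega$ for every $y\in A^\circ$.*

(b) *If (VOP) is KT-invex, then in addition $A$ is convex.*

*Proof.* Let $J(x,y)=\{j:f_j(x)-y_j=\psi(x,y)\}$.

(a) Recall that $\varphi<0$ on $A^\circ$. We first find a smooth map $X:R^n\times A^\circ\to R^n$ such that, for $(x,y)\in S\times A^\circ$,

$$g_i^0(x,X(x,y))<0\quad(i\in I(x)),\tag{4.1}$$

$$f_j^0(x,X(x,y))<0\quad(j\in J(x,y))\qquad\text{if }\ \psi(x,y)\geqq\tfrac23\varphi(y).\tag{4.2}$$

Fix $(x,y)\in S\times A^\circ$. By (CQ) and separation, some vector $\xi$ satisfies (4.1) at $x$. If $\psi(x,y)<\frac23\varphi(y)$, we use this vector. Otherwise there is $x'\in S$ with $\psi(x',y)<\psi(x,y)$, so that $f_j(x')<f_j(x)$ for $j\in J(x,y)$. Let $\eta$ be given by Definition 2.3 for this subfamily of objectives. By sublinearity, $\eta+t\xi$ satisfies (4.1) and (4.2) at $(x,y)$ for small $t>0$.

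Clarke derivatives are upper semicontinuous, and the index sets at nearby points are contained in $I(x)$ and $J(x,y)$. So the chosen vector works near $(x,y)$. Outside $S\times A^\circ$ we use the zero vector. Since the conditions are convex in the vector, a partition of unity gives $X$.

Fix $y\in A^\circ$, and let $x(t)$ solve $\dot x=X(x,y)$ with $x(0)\in\Omega$. This solution stays in $\Omega$ for $t\geqq0$. Indeed, near a first time at which some $g_i(x(t))$ vanished, this function would be strictly decreasing by (4.1), which is impossible. Similarly, by (4.2), $\psi(x(t),y)$ is strictly decreasing near every time at which it is at least $\frac23\varphi(y)$. Hence no trajectory of the field $(X,0)$ on $M=\Omega\times A^\circ$ leaves $U=W$ or

$$U'=\{(x,y)\in M:\psi(x,y)<\tfrac12\varphi(y)\}.$$

If a trajectory never reached $U'$, then $x(t)$ would remain for all $t\geqq0$ in the compact set

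$$\{x\in S:\tfrac12\varphi(y)\leqq\psi(x,y)\leqq\psi(x(0),y)\}.$$

On this set the upper semicontinuous function $\max_{j\in J(x,y)}f_j^0(x,X(x,y))$ has a negative maximum. That maximum bounds the derivative of $\psi(x(t),y)$ almost everywhere, so $\psi(x(t),y)\to-\infty$, a contradiction. Now (a) follows from Proposition 3.1.

(b) Let $y\in R^p$, and let $x$ minimize $\psi(\cdot,y)$ on $S$. The origin lies in the convex hull of the sets $\partial f_j(x)$ ($j\in J(x,y)$) and $\partial g_i(x)$ ($i\in I(x)$), since otherwise separation would give a feasible direction decreasing $\psi(\cdot,y)$. Thus

$$\sum_{j\in J(x,y)}\mu_jc_j+\sum_{i\in I(x)}\lambda_ib_i=0$$

with $c_j\in\partial f_j(x)$, $b_i\in\partial g_i(x)$ and nonnegative multipliers, not all zero. By (CQ) we may assume that $\sum\mu_j=1$. Put $\mu_j=0$ for $j\notin J(x,y)$.

For $x'\in S$ and the corresponding $\eta$ of Definition 2.2,

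$$\langle\mu,f(x')-f(x)\rangle\geqq\sum\mu_j\langle c_j,\eta\rangle=-\sum\lambda_i\langle b_i,\eta\rangle\geqq0.$$

Consequently, for every $y'\in R^p$,

$$\psi(x',y')\geqq\langle\mu,f(x')-y'\rangle\geqq\langle\mu,f(x)-y'\rangle=\varphi(y)-\langle\mu,y'-y\rangle .$$

So $\varphi$ has an affine minorant which is exact at $y$. Since $y$ is arbitrary, $\varphi$ is convex, and Proposition 2.1 applies. □

REMARK 4.1. If $m=0$ and $f$ is coercive and KT-invex, Theorem 4.1 turns the minimization of $y$ on $W$ into the minimization of $y$ on the convex set $R^n\times A^\circ$. This requires no second-order condition, no uniqueness of solutions and no bound on $p$.

The word "totally" cannot be removed from part (a).

EXAMPLE 4.1. Let $m=0$ and $f(x)=(|x|^2,-|x|^2)$. This map is coercive. It is KT-pseudoinvex because $f(x)<f(x_0)$ never holds. But $L(2,-1)=\{1<|x|^2<2\}$ is not contractible.

## 5. Vector Optimization Problem without Constraints

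In this section $S=R^n$, and $f$ is only assumed to be continuous and coercive. We consider its exact penalty form and its squared slack form:

$$P(x,y)=y+2\,\psi(x,y)_+\,e,\qquad (x,y)\in R^n\times R^p,\tag{5.1}$$

$$F_j(x,z)=f_j(x)+z_0^2+z_j^2,\qquad (x,z)\in R^n\times R^{p+1}.\tag{5.2}$$

Both maps are bounded below by $f(x)$, and $P(x,f(x))=F(x,0)=f(x)$. Writing $y=w+te$ with $w\in H$, we have

$$P(x,w+te)=w+\big(\psi(x,w)+|t-\psi(x,w)|\big)e.\tag{5.3}$$

Clearly $F$ is coercive. So is $P$: an upper bound on $P$ bounds successively $x$, $P$, $w=\pi P$ and, by (5.3), $t$.

THEOREM 5.1. *Let $f:R^n\to R^p$ be continuous and coercive. The following statements are equivalent:*

(a) *The upper image $A$ is convex and every nonempty set $L(y)$ is contractible.*

(b) *There is a diffeomorphism of $W\times R$ onto an open convex subset of $R^{n+1}\times R^p$ which leaves $y$ unchanged.*

(c) *For every $\varepsilon>0$ there are a diffeomorphism $T$ of $R^{n+p}$ and a smooth convex map $Q$ such that $\|P\circ T-Q\|\leqq\varepsilon$ everywhere.*

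(d) *The map $F$ is a uniform limit of smooth KT-invex maps.*

(e) *For every $\varepsilon>0$ the problem has a locally Lipschitz KT-invex $\varepsilon$-lift.*

A locally Lipschitz KT-invex map is its own lift, so it has all five properties. The next result separates the roles of the two conditions in (a).

THEOREM 5.1′. *Let $f:R^n\to R^p$ be continuous and coercive. The following statements are equivalent:*

(a)′ *Every nonempty set $L(y)$ is contractible.*

(c)′ *The map $P$ is a uniform limit of smooth totally KT-pseudoinvex maps.*

(d)′ *The map $F$ is a uniform limit of smooth totally KT-pseudoinvex maps.*

(e)′ *For every $\varepsilon>0$ the problem has a locally Lipschitz totally KT-pseudoinvex $\varepsilon$-lift.*

*Proof of Theorems 5.1 and 5.1′.*

(a) ⇒ (b). The slice of $W\times R$ over $y\in A^\circ$ is $L(y)\times R$, which is a cell by (T1). By (T2), $W\times R$ is mapped onto $R^{n+1}\times A^\circ$ by a diffeomorphism preserving $y$.

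(b) ⇒ (a). The nonempty slices of the convex set are contractible and diffeomorphic to the sets $L(y)\times R$. Its projection onto $R^p$ is $A^\circ$. Hence $A=\operatorname{cl}A^\circ$ is convex.

(a) ⇒ (c) and (a)′ ⇒ (c)′. On $R^{n+1}\times H$ put

$$\chi(x,t,w)=\psi(x,w)-\varphi(w)+|t-\psi(x,w)|\geqq0.$$

The sets $\{\chi\leqq c\}$ are proper by coercivity. For $c>0$ the slice of $\{\chi<c\}$ over $w$ is

$$\{(x,t):x\in L(w+(\varphi(w)+c)e),\ \ |t-\psi(x,w)|<\varphi(w)+c-\psi(x,w)\}.$$

It is a cell by Corollary 3.1. Take $\Theta$ from Corollary 3.2, and set $T(u,w)=(x,w+te)$, where $(x,t)=\Theta_w(u)$. Let $Q$ be the model (2.3) with $d=n+1$. Then (5.3) gives $\|P\circ T-Q\|\leqq3\delta$. Both implications now follow from Proposition 2.2, after identifying $H$ with $R^{p-1}$.

(a) ⇒ (d) and (a)′ ⇒ (d)′. Below, $O(\delta)$ denotes a quantity bounded by $\delta$ times a constant depending only on $p$. The preceding argument also applies to $\chi(x,z_0,w)=\psi(x,w)-\varphi(w)+z_0^2$. It gives a diffeomorphism $\Theta$ such that

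$$Q(u,w)=w+(\psi(x,w)+z_0^2)e+O(\delta)\qquad\text{for }u=\Theta_w^{-1}(x,z_0).\tag{5.4}$$

Choose a smooth map $\tilde f$ with $\|\tilde f-f\|\leqq\delta$. Let $\tau$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\sqrt\delta\,]$ and to $0$ on $[0,\infty)$. Put

$$b(t)=t^2\tau(t),\qquad a(t)=b(-t)+\frac{\delta}{1+\exp(-t)} .$$

Then $a>0$, $a'>0$, $b\geqq0$, $b'\leqq0$ and $a(t)+b(t)=t^2+O(\delta)$. Moreover, $a(t)\geqq\delta$ implies $t>0$. To a point $(x,z)$ we assign

$$s=(a(z_1),\dots,a(z_p)),\qquad \sigma=-\delta\log\sum_{j=1}^p\exp(-s_j/\delta),$$

$$w=\pi(\tilde f(x)+s),\qquad u=\Theta_w^{-1}(x,z_0).$$

We have $\min_js_j-\delta\log p\leqq\sigma\leqq\min_js_j$, and replacing $s$ by $s+te$ adds $t$ to $\sigma$. Hence $s\mapsto(\pi s,\sigma)$ is a local diffeomorphism, and $(u,w,\sigma)$ are local coordinates near every point $(x,z)$. Define

$$G_j(x,z)=Q_j(u,w)+\kappa(\sigma)+b(z_j),\qquad \kappa(\sigma)=\sqrt{(\sigma-\delta)^2+\delta^2}-\delta.\tag{5.5}$$

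We first compare $G$ with $F$. Write $\tilde f(x)+s=w+te$. Then

$$\psi(x,w)=t-\min_js_j+O(\delta),\qquad \kappa(\sigma)=\min_js_j+O(\delta).$$

Therefore (5.4) yields

$$G_j=w_j+t+z_0^2+b(z_j)+O(\delta)=\tilde f_j(x)+z_0^2+a(z_j)+b(z_j)+O(\delta)=F_j+O(\delta).$$

It remains to verify the required invexity property of $G$ at each point. The coordinate field $\partial/\partial\sigma$ fixes $x$ and $z_0$ and increases all $s_j$ at unit rate. So it increases $z_1,\dots,z_p$. If $\sigma\geqq\delta$, then $z_1,\dots,z_p$ are positive, and the terms $b(z_j)$ vanish near the point. There are three cases.

If $\sigma<\delta$, then $\kappa'(\sigma)<0$ and $b'\leqq0$, so that $\partial G_j/\partial\sigma<0$ for all $j$. If $\sigma>\delta$, then $\partial G_j/\partial\sigma=\kappa'(\sigma)>0$ for all $j$. In these two cases all components have a common descent direction, and a sufficiently large multiple of it serves as $\eta$ in Definitions 2.2 and 2.3.

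If $\sigma=\delta$, then $G$ has at this point the same value as $Q$ and the same derivatives with respect to $(u,w)$. At any other point, with coordinates $(u',w',\sigma')$, (5.5) gives $G\geqq Q(u',w')$. Hence a vector $\eta$ which works for $Q$ and the pair $(u,w),(u',w')$ also works for $G$.

By Proposition 2.2, $G$ is therefore totally KT-pseudoinvex. If $A$ is convex, we take $\eta=(u'-u,w'-w,0)$ in the last case and conclude that $G$ is KT-invex.

(c), (d) ⇒ (e) and (c)′, (d)′ ⇒ (e)′. A continuous map within $\varepsilon$ of $P$ or of $F$ is an $\varepsilon$-lift. In case (c) we use the KT-invex map $Q\circ T^{-1}$.

(e)′ ⇒ (a)′. Let $\gamma$ be a continuous map of a sphere of any dimension into $L(y)$. By compactness, $f\circ\gamma\leqq y-3\varepsilon e$ for some $\varepsilon>0$. Let $G$ be a totally KT-pseudoinvex $\varepsilon$-lift as in (e)′. By (2.2), $(\gamma,\zeta\circ\gamma)$ takes its values in $\{G<y-\varepsilon e\}$. This set is a cell by Theorem 4.1(a), and by (2.1) it projects into $L(y)$. So $\gamma$ is null-homotopic in $L(y)$. The open set $L(y)$ is therefore contractible by Whitehead's theorem.

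(e) ⇒ (a). Only the convexity of $A$ remains to be shown. Let $\varphi_G$ be the function $\varphi$ of a locally Lipschitz KT-invex $\varepsilon$-lift $G$. It is convex by Theorem 4.1(b), and $|\varphi_G-\varphi|\leqq\varepsilon$ by (2.1) and (2.2). Hence $\varphi$ is convex. □

REMARK 5.1. The limit in (d) cannot be avoided. The function $f(x)=\min(|x|,1)+(|x|-2)_+$ on $R$ satisfies (a), but $F$ has stationary points which are not minimizers.

REMARK 5.2. The variables $t$ and $z_0$ were used only to turn contractible sets into cells. If the nonempty sets $L(y)$ are already cells, the same proofs work without them. By Theorem 4.1 this is so when $f$ is locally Lipschitz and KT-invex.

For $p=1$, Remark 5.2 shows that a continuous coercive function whose nonempty strict level sets are cells is itself a uniform limit of smooth invex functions. For two objectives the corresponding statement is false.

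EXAMPLE 5.1. Let $k\geqq5$. There is a compact contractible domain $Z\subset R^k$ with smooth boundary such that $R^k\setminus Z$ is not simply connected (cf. Newman [14]). To obtain it, embed in the $k$-sphere a finite acyclic 2-complex with nontrivial fundamental group. Let $Z$ be the complement of an open smooth regular neighbourhood, and place the point at infinity in that neighbourhood. Then $Z$ is simply connected by general position and acyclic by Alexander duality.

Take a collar $\partial Z\times[0,1]$ in $Z$, with $\partial Z$ at level $1$, and a closed ball $B\supset Z$. Let $h$ be $0$ on $Z$ outside the collar, the collar coordinate on the collar, and $1+d_B$ outside $Z$. On $R^{k+1}$ put

$$f(x,t)=(h(x)+t,\ h(x)-t).$$

This map is Lipschitz and coercive, and $A$ is a half-plane. For $c>0$ the set $\{h<c\}$ is a ball or a copy of the interior of $Z$. By Corollary 3.1, every nonempty $L(y)$ is therefore a cell. We claim that no locally Lipschitz KT-pseudoinvex map $G$ satisfies $\|G-f\|\leqq1/5$ everywhere.

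Assume that $G$ is such a map. A point $(x,t)$ of $D=\{h>2/5\}\times R$ satisfies $G(x',t)<G(x,t)$ whenever $h(x')=0$. So it has a common descent direction for $G$. Using a partition of unity, changing sign and rescaling, we obtain a complete smooth vector field on $D$ along which $G_1$ and $G_2$ increase, at rates bounded away from zero on compact sets.

Put $\bar G=(G_1+G_2)/2$, so that $|\bar G-h|\leqq1/5$. A trajectory starting in $\{h\geqq1\}$ keeps $\bar G\geqq4/5$, and hence $h\geqq3/5$. It reaches $\{\bar G>3\}$, since otherwise $G_1$ and $G_2$ would be bounded on it and it would remain in a compact subset of $D$.

By compactness, the flow moves any loop of $(R^k\setminus Z)\times\{0\}$ into $\{h>2\}\times R$ without leaving $\{h>1/2\}\times R$. The set $\{h>2\}$ is the exterior of a ball and is simply connected. So every loop of $R^k\setminus Z$ is null-homotopic in $\{h>1/2\}$. This is impossible, because the inclusion of $R^k\setminus Z$ in $\{h>1/2\}$ is a homotopy equivalence.

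The next example shows that the number of additional variables in (c) must grow with $p$, even for smooth KT-invex problems.

EXAMPLE 5.2. Let $p\geqq2$. Give $R^2$ a complete metric of constant negative curvature, with distance $\rho$, and take equally spaced points $a_1,\dots,a_p$ on a circle of radius $1$. If the curvature is sufficiently negative, then $1.9\leqq\rho(a_i,a_j)\leqq2$ for $i\ne j$. The functions

$$f_j(x)=\big(\rho(x,a_j)^2+0.01\big)^{1/2}$$

are smooth and convex along geodesics. So the coercive map $f$ is KT-invex, $\eta$ being the initial velocity of the geodesic from $x_0$ to $x$ (cf. [19]).

Suppose that a $\frac1{20}$-lift of $f$ becomes, after a change of variables, a convex map $G$ on a convex subset of $R^d$. Then $G_i+G_j\geqq1.8$ everywhere for $i\ne j$. There are also points $u_j$ with $G_j(u_j)\leqq0.15$ and $G(u_j)\leqq2.15\,e$.

We use the volume argument of Danzer and Grünbaum [5]. Let $K=\operatorname{co}\{u_1,\dots,u_p\}$. On $K_j=\frac23u_j+\frac13K\subset K$, convexity gives $G_j<0.9$. So the sets $K_j$ are pairwise disjoint. Comparing volumes in the affine hull of $K$, we get $p\leqq3^d$, that is, $d\geqq\log_3p$.

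## 6. Vector Optimization Problem on an Arbitrary Compact Set

Let now $S\subset R^n$ be any nonempty compact set, and let $f:S\to R^p$ be continuous. We denote by (VOP)′ the problem of minimizing $f$ on $S$, and we fix a bounded continuous extension of $f$ to $R^n$. Since $S$ may be very irregular, contractibility must be replaced by cell-likeness.

THEOREM 6.1. *Let $S$ be nonempty and compact, and let $f$ be continuous. The following statements are equivalent:*

(a) *The upper image $A$ is convex and every nonempty set $S(y)$ is cell-like.*

(b) *For every $\varepsilon>0$, (VOP)′ has a smooth $\varepsilon$-lift, depending on $\max(n,4)+p$ variables in all, which becomes convex after a diffeomorphism of the whole space.*

(c) *For every $\varepsilon>0$, (VOP)′ has a locally Lipschitz KT-invex $\varepsilon$-lift.*

*Proof.* (a) ⇒ (b). Let $d=\max(n,4)+1$ and $\delta=\varepsilon/3$. Write the points of $R^d$ as $\xi=(x,x')$ with $x\in R^n$. For $k\geqq1$ define subsets of $R^d\times H$ by

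$$Z^k=\{((x,0),w):x\in S,\ \psi(x,w)\leqq\varphi(w)+k\delta\},$$

$$O^k=\{(\xi,w):\psi(x,w)+\varepsilon^{-1}d_S(x)<\varphi(w)+(k+1)\delta\}.$$

We construct sets as in Proposition 3.2 with

$$Z^k\subset C^k\subset V^k\subset O^k.\tag{6.1}$$

Let $\|f\|\leqq M$ on $R^n$ and $|x|\leqq\rho_0$ on $S$. Put $\rho_k=\varepsilon(k\delta-2M)-\rho_0$ for $k\geqq1$, and choose $k_0$ with $\rho_{k_0}\geqq\rho_0+1$. For $k\geqq k_0$ set

$$V^k=\{|\xi|<\rho_k\}\times H,\qquad C^k=\{|\xi|\leqq\rho_k-1\}\times H.$$

These sets satisfy (6.1), because $\psi(x,w)-\varphi(w)\leqq2M$ and $d_S(x)\leqq|x|+\rho_0$.

For $k<k_0$ set $C^k=Z^k$. This set is proper, and its slices are nonempty sets of the form $S(y)\times\{0\}$. By (T3) and Proposition 3.3 we can choose, successively for $k=k_0-1,\dots,1$, a family of cells $V^k$ with $Z^k\subset V^k\subset O^k\cap V^{k+1}$.

Apply Proposition 3.2 with $r_k^2=k\delta$, and define $G=Q\circ\Theta^{-1}$, where $Q$ is given by (2.3). By Proposition 2.2, $G$ is smooth and coercive, and $G\circ\Theta$ is convex. It depends on $d+p-1=\max(n,4)+p$ variables.

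To prove (2.1), let $\xi=\Theta_w(u)$ with $(k-1)\delta\leqq|u|^2\leqq k\delta$. Then $(\xi,w)\in O^k$, whence

$$\varphi_\delta(w)+|u|^2\geqq\psi(x,w)+\varepsilon^{-1}d_S(x)-3\delta .$$

Since $w+\psi(x,w)e\geqq f(x)$, this gives (2.1).

To prove (2.2), let $x\in S$ and $w=\pi f(x)$, so that $f(x)=w+\psi(x,w)e$. Let $k\geqq1$ be the least index with $((x,0),w)\in Z^k$. By (3.1), the point $u=\Theta_w^{-1}(x,0)$ satisfies

$$|u|^2<k\delta\leqq\psi(x,w)-\varphi(w)+\delta .$$

Thus $G((x,0),w)\leqq f(x)+2\delta e$, and (2.2) holds with $\zeta(x)=(0,\pi f(x))$.

(b) ⇒ (c). A smooth convex map composed with a diffeomorphism is KT-invex.

(c) ⇒ (a). Let $S(y)\neq\emptyset$. As $\varepsilon\downarrow0$, the compact sets

$$K_\varepsilon=\{x\in R^n:f(x)+\varepsilon^{-1}d_S(x)e\leqq y+3\varepsilon e\}$$

decrease to $S(y)$. So every neighbourhood of $S(y)$ contains one of them. Let $G$ be an $\varepsilon$-lift as in (c). The graph of $\zeta$ over $S(y)$ lies in $\{G<y+2\varepsilon e\}$. This set is a cell by Theorem 4.1(a), and it projects into $K_\varepsilon$. Hence $S(y)$ contracts inside $K_\varepsilon$, which shows that it is cell-like.

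Finally, the convex function $\varphi_G$ satisfies

$$\min_{x\in R^n}\big[\psi(x,y)+\varepsilon^{-1}d_S(x)\big]-\varepsilon\leqq\varphi_G(y)\leqq\varphi(y)+\varepsilon\qquad(y\in R^p).$$

Both bounds tend to $\varphi(y)$ as $\varepsilon\downarrow0$, because $f$ is bounded and continuous and $S$ is compact. Therefore $\varphi$ is convex, and so is $A$. □

COROLLARY 6.1. *Let (VOP) be locally Lipschitz and KT-invex. Assume that $S$ is compact and contractible and that (CQ) holds at every point of $S$. Then statement (b) of Theorem 6.1 holds for any bounded continuous extension of $f|_S$.*

*Proof.* The set $A$ is convex by Theorem 4.1(b). As in the proof of that theorem, there is a smooth vector field on $R^n$ with compact support satisfying (4.1). Its flow maps $S$ into $\Omega$ for all positive times. Hence $\Omega$ is homotopy equivalent to $S$, and so it is contractible.

Let $S(y)\ne\emptyset$. Every neighbourhood of $S(y)$ contains $L(y+\delta e)$ for some $\delta>0$. In a short time the flow moves $S(y)$, inside $L(y+\delta e)$, into $L(y+\delta e)\cap\Omega$. The last set is diffeomorphic to $\Omega$ by Theorem 4.1(a). Thus $S(y)$ is cell-like, and Theorem 6.1 applies. □

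REMARK 6.1. Two questions are left open. Example 4.1 shows that KT-pseudoinvex problems which are not totally KT-pseudoinvex require a different criterion, and we have not given one. Also, for fixed $n\geqq 2$ we do not know the optimal number of additional variables in a convexifiable lift. In the plane, Example 5.2 and Theorem 5.1 place it between $\log_3p-2$ and $p$.

## References

1. Boumal, N., Criscitiello, C. and Rebjock, Q. (2026), Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.
2. Brown, M. (1961), The monotone union of open $n$-cells is an open $n$-cell. *Proceedings of the American Mathematical Society* 12, 812–814.
3. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
4. Craven, B.D. (1981), Invex functions and constrained local minima. *Bulletin of the Australian Mathematical Society* 24, 357–366.
5. Danzer, L. and Grünbaum, B. (1962), Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V.L. Klee. *Mathematische Zeitschrift* 79, 95–99.
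6. Daverman, R.J. (1986), *Decompositions of Manifolds*, Academic Press, Orlando.
7. Grüne, L., Sontag, E.D. and Wirth, F.R. (1999), Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes. *Systems and Control Letters* 38, 127–134.
8. Hanson, M.A. (1981), On sufficiency of the Kuhn–Tucker conditions. *Journal of Mathematical Analysis and Applications* 80, 545–550.
9. Luft, E. (1987), On contractible open 3-manifolds. *Aequationes Mathematicae* 34, 231–239.
10. Martin, D.H. (1985), The essence of invexity. *Journal of Optimization Theory and Applications* 47, 65–76.
11. McMillan, D.R. (1961), Cartesian products of contractible open manifolds. *Bulletin of the American Mathematical Society* 67, 510–514.
12. McMillan, D.R. (1964), A criterion for cellularity in a manifold. *Annals of Mathematics* 79, 327–337.
13. Meigniez, G. (2002), Submersions, fibrations and bundles. *Transactions of the American Mathematical Society* 354, 3771–3787.
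14. Newman, M.H.A. (1948), Boundaries of ULC sets in Euclidean $n$-space. *Proceedings of the National Academy of Sciences of the USA* 34, 193–196.
15. Osuna-Gómez, R., Beato-Moreno, A. and Rufián-Lizana, A. (1999), Generalized convexity in multiobjective programming. *Journal of Mathematical Analysis and Applications* 233, 205–220.
16. Palais, R.S. (1960), Extending diffeomorphisms. *Proceedings of the American Mathematical Society* 11, 274–277.
17. Pascoletti, A. and Serafini, P. (1984), Scalarizing vector optimization problems. *Journal of Optimization Theory and Applications* 42, 499–524.
18. Phuong, T.D., Sach, P.H. and Yen, N.D. (1995), Strict lower semicontinuity of the level sets and invexity of a locally Lipschitz function. *Journal of Optimization Theory and Applications* 87, 579–594.
19. Pini, R. (1994), Convexity along curves and invexity. *Optimization* 29, 301–309.
20. Sach, P.H., Kim, D.S. and Lee, G.M. (2005), Generalized convexity and nonsmooth problems of vector optimization. *Journal of Global Optimization* 31, 383–403.
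21. Stallings, J. (1962), The piecewise-linear structure of Euclidean space. *Proceedings of the Cambridge Philosophical Society* 58, 481–488.
22. Thoma, V., Shen, Z. and He, N. (2026), On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045.
23. Zheng, Y., Pai, C.-F. and Tang, Y. (2024), Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting. arXiv:2406.04001.
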